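# Dissipativity without coercivity: $q$-copositive variational inequalities with linear leading term and polyhedral recession cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Zheng, and Huang gave three conditions, built on $q$-copositivity, under which a weakly homogeneous variational inequality has a nonempty compact solution set. They also showed that these conditions do not imply coercivity. Coercivity, however, gives more than existence: it drives every trajectory of the associated projected dynamical system into one ball. We ask whether their conditions do the same. When the leading term is linear and the recession cone is polyhedral, we prove that they do, unless the leading term acts as a rotation on a plane in the lineality space of the feasible set. For affine mappings this exception is exact. Examples show that neither linearity nor polyhedrality can be dropped. The proof rests on a rigidity theorem for invariant measures that needs no monotonicity. As a consequence, a matrix that is copositive on a pointed polyhedral cone generates an exponentially stable projected system if and only if its homogeneous complementarity problem has only the zero solution. We also determine when all trajectories converge for affine problems on polyhedra that have a Minty solution.

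**Key words.** variational inequality, $q$-copositivity, coercivity, projected dynamical system, invariant measure

**AMS subject classifications.** 90C33, 49J40, 34A60, 34D23

## 1. Introduction

Gowda and Sossa [10] developed an existence theory for variational inequalities (VIs) with weakly homogeneous mappings. Their theorem on copositive mappings was refined by Hieu [12] for polynomials and extended to $q$-copositive mappings by Ma, Zheng, and Huang [14]. Section 4 of [14] compares the resulting conditions with coercivity and finds that neither implies the other.

That comparison concerns two sufficient conditions for the same static conclusion. But the solutions of a VI are also the equilibria of a projected dynamical system [11, 15], the continuous-time form of the projection method. Coercivity makes this system *dissipative*, meaning that all trajectories are absorbed by one ball. This suggests a question: *do the conditions of [14] also imply dissipativity?*

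The noncoercive problem in [14, Example 4.1] is a rotation of a plane, and it is not dissipative. We show that, for linear leading terms and polyhedral recession cones, such a rotation is the only obstruction. In particular, there is no obstruction in this class when the feasible set contains no line.

The question is already nontrivial for a copositive matrix on $\mathbb R^n_+$. Copositivity is known to give Lyapunov stability, and strict copositivity gives asymptotic stability; see Goeleven and Brogliato [9], the survey [16], and the recent paper [7]. Other criteria require finding a Lyapunov function [9, 18], or determining the largest invariant set on which such a function is constant [4]. We show that a copositive matrix on $\mathbb R^n_+$ is exponentially stable exactly when it is an $R_0$-matrix. To our knowledge, this is new.

The difficulty lies in trajectories that lose no energy. For monotone mappings the flow is nonexpansive, and such trajectories are described by the work of Dafermos and Slemrod [6] and Baillon and Brezis [1]. A copositive flow can expand distances, and the set where it loses no energy need not be convex. We replace nonexpansiveness by a regularity argument for the spectral measure of a stationary trajectory. The passage from there to dissipativity adapts two known ideas: scaling limits at infinity, as in Borkar and Meyn [2], and testing average growth on invariant measures, as in Schreiber [17].

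Section 2 fixes notation. Section 3 contains the rigidity theorem, and section 4 the main result. Sections 5 and 6 apply them to stability and to problems with a Minty solution. Counterexamples are given in section 7, and section 8 concludes.

## 2. Preliminaries

Let $\mathbb H$ be a finite dimensional real Hilbert space and $K\subseteq\mathbb H$ a nonempty closed convex set. We write $K^\infty$ for its recession cone, $T_K(x)$ and $N_K(x)$ for its tangent and outward normal cones, and $S^*$ for the dual cone of a set $S$. Put
$$L_K:=K^\infty\cap(-K^\infty),\qquad V_K:=\operatorname{span}(K-K).$$

A continuous mapping $f$, defined on a closed convex cone containing $K$, is weakly homogeneous of degree $\gamma>0$ if $f(x)=f^\infty(x)+o(\|x\|^\gamma)$ at infinity, where the leading term $f^\infty$ is continuous and positively homogeneous of degree $\gamma$. For $p\in\mathbb H$ we write $F:=f+p$ and
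$$\mathrm{SOL}(f,K,p):=\{x\in K: F(x)\in-N_K(x)\}.$$

**Theorem 2.1** ([14, Theorem 3.1]). *Let $f$ be weakly homogeneous with $f(0)=0$, and suppose that*

(a) *$f$ is $q$-copositive, that is, $\langle f(x)-q,x\rangle\ge0$ for all $x\in K$;*

(b) *some $\hat x\in K$ satisfies $\langle f(x),\hat x\rangle\le0$ for all $x\in K$;*

(c) *$p+q\in\operatorname{int}(\mathcal S^*)$, where $\mathcal S:=\mathrm{SOL}(f^\infty,K^\infty,0)$.*

*Then $\mathrm{SOL}(f,K,p)$ is nonempty and compact.*

The normalization $f(0)=0$ is not needed below.

A *trajectory* of the projected dynamical system $\mathrm{PDS}(f,K,p)$ is a locally absolutely continuous curve $x:[0,\infty)\to K$ whose *reaction*
$$n(t):=\dot x(t)+F(x(t))$$
belongs to $-N_K(x(t))$ for almost every $t$. At such a time $t>0$, the function $s\mapsto\langle n(t),x(s)\rangle$ is minimal at $s=t$. Hence $n\perp\dot x$ and
$$\|\dot x\|^2+\|n\|^2=\|F(x)\|^2. \tag{2.1}$$
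Since $\dot x\in T_K(x)$, Moreau's decomposition gives $n(t)=\mathbf n(x(t))$ almost everywhere, where $\mathbf n(x)$ is the projection of $F(x)$ onto $-N_K(x)$. The mapping $\mathbf n$ is Borel.

Trajectories exist from every initial point when $f$ has linear growth [11]. When $f=M$ is linear, they are unique and form a continuous semiflow $\Phi_t$ on $K$ [3, Chapter III].

**Definition 2.2.** *The system is dissipative if there is an $R$ with the following property: for every $R'$ there is a $T$ such that all trajectories with $\|x(0)\|\le R'$ satisfy $\|x(t)\|\le R$ for $t\ge T$.*

If $F$ is coercive in the sense of [14, Definition 4.1], then $\langle F(x),x-x_0\rangle\ge c>0$ for some $x_0\in K$ and all large $x\in K$. Thus $\frac{d}{dt}\|x-x_0\|^2\le-2c$ outside a ball, and the system is dissipative.

**Definition 2.3.** *A linear mapping $M$ has a free rotation on $K$ if there are orthonormal vectors $a,b\in L_K$ and a number $\omega>0$ such that*
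$$Ma+\omega b\in V_K^\perp,\qquad Mb-\omega a\in V_K^\perp .$$

Equivalently, the circle $\eta(t):=a\cos\omega t+b\sin\omega t$ satisfies
$$\eta(t)\in L_K,\qquad \dot\eta(t)+M\eta(t)\in V_K^\perp. \tag{2.2}$$
There is no free rotation if $\dim L_K\le1$.

We call an affine subspace $A$ *isotropic* if $\langle Mv,v\rangle=0$ for all $v\in A-A$. The next lemma is a standard fact of quadratic programming.

**Lemma 2.4.** *Let $K$ be a polyhedron, and let $\varphi(x)$ be the sum of $\langle Mx,x\rangle$ and an affine function. If $\varphi\ge0$ on $K$, then its zeros in $K$ lie in a finite union of isotropic affine subspaces.*

*Proof.* Each zero lies in the relative interior of a face $G$ and is a local minimizer of $\varphi$ on $\operatorname{aff}G$. So $\varphi$ is convex and nonnegative on $\operatorname{aff}G$, and its zeros there form an affine subspace. This subspace is isotropic because $\varphi$ is constant on it. There are finitely many faces. ∎

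An *invariant measure* will always mean a compactly supported probability measure on $K$ preserved by every $\Phi_t$. Its support is forward invariant. We use two classical facts.

**(F1)** (Krylov–Bogolyubov.) Suppose that trajectories $x_k$ of $\Phi$ stay in a fixed compact set on $[0,T_k]$, where $T_k\to\infty$. Then the occupation measures $T_k^{-1}\int_0^{T_k}\delta_{x_k(t)}\,dt$ have weak limit points, and all of them are invariant.

**(F2)** A nonnegative almost periodic function with mean zero vanishes identically. In particular, if a trigonometric polynomial with mean zero takes values in a closed convex cone $C$, then it takes values in $C\cap(-C)$. This follows by pairing it with the elements of $C^*$.

## 3. A rigidity theorem

In this section $K$ is any nonempty closed convex set and $F(x)=Mx+p$.

**Theorem 3.1.** *Let $\mu$ be an invariant measure of $\mathrm{PDS}(M,K,p)$ whose support lies in a finite union of isotropic affine subspaces $A_1,\dots,A_m$. Then, for $\mu$-almost every initial point, the trajectory has the form*
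$$x(t)=z+\sum_{j=1}^{l}c_j\,(a_j\cos\omega_jt+b_j\sin\omega_jt), \tag{3.1}$$
*where $l\ge0$, $c_j>0$, the $\omega_j>0$ are distinct, and $a_1,b_1,\dots,a_l,b_l$ are orthonormal. Moreover, $z\in\mathrm{SOL}(M,K,p)$, and $n(t)\in-N_K(z)$ for all $t$.*

*Proof.* Regard $x_t:=\Phi_t(\xi)$ and $n_t:=\mathbf n(x_t)$ as bounded stationary processes, where $\xi$ has law $\mu$. Let $M_s$ and $M_a$ be the symmetric and skew parts of $M$. For $\tau\ge0$, put
$$\rho_+(\tau):=\mathbb E\langle n_0,x_\tau-x_0\rangle,\qquad \rho_-(\tau):=\mathbb E\langle n_\tau,x_0-x_\tau\rangle .$$
Both integrands are nonnegative. In parts (I)–(V) we prove that $\rho_\pm\equiv0$, and in part (VI) we deduce the theorem.

(I) *Two identities.* Define
$$G(\tau):=\tfrac12\mathbb E\|x_\tau-x_0\|^2,\qquad B(\tau):=\mathbb E\langle M_ax_\tau,x_0\rangle,$$
$$\Psi(\tau):=-\tfrac12\mathbb E\langle M(x_\tau-x_0),x_\tau-x_0\rangle .$$
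Integrate
$$\frac{d}{dt}\,\tfrac12\|x_{t+\tau}-x_t\|^2=\langle n_{t+\tau}-n_t-M(x_{t+\tau}-x_t),\,x_{t+\tau}-x_t\rangle$$
over $t\in[0,1]$ and take expectations. By stationarity the left side contributes zero, so
$$\rho_++\rho_-=2\Psi. \tag{3.2}$$
Stationarity also gives $\mathbb E(x_\tau-x_0)=0$ and $\mathbb E\langle M_sx_\tau,x_\tau-x_0\rangle=-\Psi(\tau)$. The function $G$ is Lipschitz, and for almost every $\tau$,
$$G'(\tau)=\mathbb E\langle n_\tau-Mx_\tau-p,\,x_\tau-x_0\rangle=-\rho_-(\tau)+\Psi(\tau)+B(\tau).$$
By (3.2), $0\le\rho_-\le2\Psi$. Therefore $W(\tau):=G(\tau)-\int_0^\tau B$ satisfies
$$|W(\tau)|\le\int_0^\tau\Psi(s)\,ds. \tag{3.3}$$

(II) *Spectral form.* By the matrix version of Bochner's theorem [5], there are a finite positive measure $\sigma$ on $\mathbb R$ and Hermitian positive semidefinite matrices $D(\omega)$ of trace one such that, in orthonormal coordinates,
$$\mathbb E[x_tx_s^\top]=\int e^{i\omega(t-s)}D(\omega)\,d\sigma(\omega).$$
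Write $\operatorname{tr}(M_sD)=\beta$ and $\operatorname{tr}(M_aD)=-i\alpha$. The functions $\alpha$ and $\beta$ are real and bounded by $\|M\|$ in absolute value. We have $G=\int(1-\cos\omega\tau)\,d\sigma$ and $B=\int\alpha\sin\omega\tau\,d\sigma$, and
$$\Psi(\tau)=-\int(1-\cos\omega\tau)\,\beta\,d\sigma,\qquad W(\tau)=\int_{\omega\ne0}(1-\cos\omega\tau)\Big(1-\frac{\alpha}{\omega}\Big)d\sigma. \tag{3.4}$$
For $s\ge0$, put $m_s:=\int|\omega|^s\,d\sigma$.

(III) *Use of isotropy.* We claim that, for every integer $k\ge1$,
$$m_{2k}<\infty\quad\Longrightarrow\quad\int\omega^{2k}\beta\,d\sigma=0. \tag{3.5}$$
Suppose that $m_{2k}<\infty$, and let
$$Y_\tau:=\tau^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kj x_{j\tau},\qquad \chi_\tau(\omega):=\Big(\frac{e^{i\omega\tau}-1}{\tau}\Big)^k .$$
Then
$$\mathbb E\|Y_\tau-Y_{\tau'}\|^2=\int|\chi_\tau-\chi_{\tau'}|^2d\sigma,\qquad \mathbb E\langle MY_\tau,Y_\tau\rangle=\int|\chi_\tau|^2\beta\,d\sigma.$$
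We have $|\chi_\tau|\le|\omega|^k$, and $\chi_\tau\to(i\omega)^k$ as $\tau\downarrow0$. Hence $Y_\tau$ converges in $L^2(\mu)$, and $\mathbb E\langle MY_\tau,Y_\tau\rangle\to\int\omega^{2k}\beta\,d\sigma$.

For every $g\in L^1(\mu)$ we have $g\circ\Phi_\tau\to g$ in $L^1(\mu)$. This is clear for continuous $g$, and the general case follows by density and invariance. Apply it to the indicators of $A_1,\dots,A_m$. It shows that, with probability tending to one, the points $x_0,x_\tau,\dots,x_{k\tau}$ lie in a common $A_i$. On that event $Y_\tau\in A_i-A_i$, so $\langle MY_\tau,Y_\tau\rangle=0$. The contribution of the complementary event tends to zero because $Y_\tau$ converges in $L^2(\mu)$. This proves (3.5).

(IV) *All moments are finite.* Suppose that $m_s<\infty$. The function $1-\cos\theta$ differs from its Taylor polynomial of degree $\lfloor s\rfloor$ by at most a constant times $|\theta|^s$, on all of $\mathbb R$. By (3.5), this polynomial contributes nothing to $\Psi$. Together with (3.3), this gives
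$$\Psi(\tau)=O(\tau^s),\qquad W(\tau)=O(\tau^{s+1})\qquad(\tau\downarrow0). \tag{3.6}$$

Choose an integer $N$ with $2N\ge s+1$. The function $(1-\cos\theta)^N$ is an even trigonometric polynomial vanishing at $0$, so it is a linear combination of the functions $1-\cos j\theta$, $1\le j\le N$. Thus (3.4) and (3.6) yield
$$\int_{\omega\ne0}(1-\cos\omega\tau)^N\Big(1-\frac\alpha\omega\Big)d\sigma=O(\tau^{s+1}).$$
The range $0<|\omega|\le2\|M\|$ contributes $O(\tau^{2N})$. Beyond this range, $1-\alpha/\omega\ge\frac12$. It follows that
$$\sigma\{1/\tau\le|\omega|\le2/\tau\}=O(\tau^{s+1}).$$
Summing over $\tau=2^{-j}$ gives $m_{s+1/2}<\infty$. Since $m_0<\infty$, all moments are finite, and (3.6) holds for every $s$.

(V) *Vanishing of $\rho_\pm$.* By (IV), $W$ is smooth and all its derivatives vanish at $0$. Differentiating (3.4) gives, for $k\ge1$,
$$m_{2k}=\int\alpha\,\omega^{2k-1}d\sigma\le\|M\|\sqrt{m_{2k}\,m_{2k-2}}.$$
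Hence $m_{2k}\le\|M\|^{2k}m_0$. We may therefore integrate the cosine series in $\Psi$ term by term, and (3.5) gives $\Psi\equiv0$. By (3.2), $\rho_\pm\equiv0$.

(VI) *Form of the trajectories.* By stationarity, Fubini's theorem, and continuity in $t$, almost every trajectory satisfies
$$\langle n_s,x_t-x_s\rangle=0\quad\text{for almost every } s\text{ and all } t. \tag{3.7}$$
Fix such a trajectory in the support of $\mu$. Let $U:=\operatorname{span}\{x_t-x_0:t\ge0\}$, and let $P$ be the orthogonal projection onto $U$. By (3.7), $n_s\perp U$ for almost every $s$. Thus
$$\dot x=-P(Mx+p).$$
In particular, $x$ is analytic. It meets some $A_i$ at uncountably many times, so it stays in that $A_i$. Hence $Q:=PM|_U$ is skew.

The bounded curve $y=x-x_0$ solves $\dot y=-Qy+c$ for a constant $c\in U$. Boundedness forces $c\perp\ker Q$, that is, $c\in\operatorname{ran}Q$. So $x(t)=z+e^{-tQ}v$ with $v\in\operatorname{ran}Q$. Decomposing $v$ along the eigenspaces of $Q^2$ gives (3.1).

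Finally, $z$ is the mean of $x$, so $z\in K$. The reaction $n=\dot x+F(x)$ is a trigonometric polynomial with mean $F(z)$. By (3.7) and continuity, $\langle n(s),w-x(t)\rangle\ge0$ for all $w\in K$ and all $s,t$. Averaging over $t$ gives $n(s)\in-N_K(z)$. Averaging over $s$ then gives $F(z)\in-N_K(z)$. ∎

## 4. Main result

**Theorem 4.1.** *Let $K$ be a nonempty closed convex set with polyhedral recession cone. Let $f$ be weakly homogeneous of degree one with linear leading term $M$, and suppose that conditions (a), (b), and (c) of Theorem 2.1 hold.*

(i) *If $M$ has no free rotation on $K$, then there are $R,T>0$ such that every trajectory of $\mathrm{PDS}(f,K,p)$ satisfies*
$$\|x(t)\|\le R+\max\{\|x(0)\|-t/T,\ 0\}\qquad\text{for all }t\ge0. \tag{4.1}$$
*In particular, the system is dissipative.*

(ii) *If $f-M$ is constant on $K$, then the system is dissipative if and only if $M$ has no free rotation on $K$.*

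*Proof.* We first prove (i). Put $C:=K^\infty$, $r:=p+q$, and
$$\theta(y):=\max\{\langle y,\hat x-w\rangle: w\in K,\ \|w-\hat x\|\le1\}.$$
The function $\theta$ is sublinear, and $0\le\theta(y)\le\|y\|$. If $n\in-N_K(x)$, then $\langle n,x-\hat x\rangle\le-\theta(n)$. Conditions (a) and (b) give
$$\langle F(x),x-\hat x\rangle\ge\langle r,x-\hat x\rangle+\langle q,\hat x\rangle.$$
So along every trajectory, $d(t):=\|x(t)-\hat x\|$ satisfies
$$d\,\dot d\le-\langle r,x-\hat x\rangle-\theta(n)-\langle q,\hat x\rangle. \tag{4.2}$$

Applying (a) at $\hat x+tu$ with $u\in C$ and letting $t\to\infty$ shows that $M$ is copositive on $C$. We call $\mathrm{PDS}(M,C,0)$ the *recession system*. If $u$ is one of its trajectories, with reaction $\nu$, then $\nu\in C^*$ and $\nu\perp u$. Hence
$$\frac{d}{dt}\,\tfrac12\|u\|^2=-\langle Mu,u\rangle\le0. \tag{4.3}$$
Define
$$J_T(u):=\int_0^T\big(\langle r,u\rangle+\theta(\nu)\big)\,dt.$$
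Since $\theta$ is convex, this integral is lower semicontinuous under uniform convergence of $u$ and weak $L^2$ convergence of $\nu$.

(I) *There is a $T>0$ such that $J_T(u)\ge2$ for every recession trajectory with $\|u\|=1$ on $[0,T]$.*

Otherwise there are trajectories $u_k$ with $\|u_k\|=1$ on $[0,k]$ and $J_k(u_k)<2$. By (F1), a subsequence of their occupation measures converges to an invariant measure $\mu$. By (4.3), $\mu$ is supported on unit vectors $\xi\in C$ with $\langle M\xi,\xi\rangle=0$.

Let $g(\xi)$ be the value of $J_1$ on the trajectory starting at $\xi$. By (2.1), $g$ is bounded on the unit ball of $C$. It is also lower semicontinuous, because convergence of initial points gives uniform convergence of trajectories and weak convergence of reactions on $[0,1]$. Uniformly over trajectories in that ball,
$$\int_0^Tg(u(t))\,dt=J_T(u)+O(1). \tag{4.4}$$
It follows that $\int g\,d\mu\le0$.

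By Lemma 2.4 and Theorem 3.1, $\mu$-almost every trajectory $u$ has the form (3.1) with $z\in\mathcal S$. For such a trajectory,
$$\lim_{T\to\infty}\frac{J_T(u)}{T}=\langle r,z\rangle+\operatorname{mean}\theta(\nu). \tag{4.5}$$
We show that this limit is positive. If $z\ne0$, this follows from (c).

Suppose that $z=0$ and the limit vanishes. Then $l\ge1$, since $\|u\|=1$. By (F2), $u(t)\in L_K$ and $\theta(\nu(t))=0$ for all $t$. The second fact means that $\langle\nu(t),w-\hat x\rangle\ge0$ whenever $w\in K$ and $\|w-\hat x\|\le1$. The mean of $\nu$ is $Mz=0$, so these functions vanish by (F2). The vectors $w-\hat x$ span $V_K$, and therefore $\nu(t)\in V_K^\perp$. Comparing the coefficients of $\cos\omega_1t$ and $\sin\omega_1t$ shows that $a_1,b_1,\omega_1$ define a free rotation on $K$, which is excluded.

Thus (4.5) is positive $\mu$-almost everywhere. By (4.4), invariance, and bounded convergence, its integral equals $\int g\,d\mu$. This contradiction proves (I).

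(II) *There is an $R_0\ge1$ such that every trajectory of $\mathrm{PDS}(f,K,p)$ with $d(0)\ge R_0$ satisfies $d(T)\le d(0)-1$.*

Otherwise there are trajectories $x_k$ with $R_k:=d_k(0)\to\infty$ and $d_k(T)>R_k-1$. Put
$$u_k:=(x_k-\hat x)/R_k,\qquad \nu_k:=n_k/R_k.$$
For every $\varepsilon>0$ there is a $c_\varepsilon$ with $\|f(x)-Mx\|\le\varepsilon\|x\|+c_\varepsilon$ on $K$. By (2.1) and Gronwall's inequality, $u_k$, $\dot u_k$, and $\nu_k$ are uniformly bounded on $[0,T]$. Along a subsequence, $u_k\to u$ and $F(x_k)/R_k\to Mu$ uniformly, while $\nu_k$ converges weakly in $L^2$ to $\nu:=\dot u+Mu$.

We have $u(t)\in C$ and $\|u(0)\|=1$. Since $\nu_k\in C^*$ and $\langle\nu_k,u_k\rangle\le0$, we get $\nu\in C^*$ almost everywhere and $\int_0^T\langle\nu,u\rangle\le0$. Hence $\nu\perp u$ almost everywhere, and $u$ is a recession trajectory on $[0,T]$.

If $\|u(T)\|<1$, then $d_k(T)-R_k\to-\infty$, a contradiction. Otherwise $\|u\|=1$ on $[0,T]$ by (4.3). Dividing (4.2) by $d_k=R_k\|u_k\|$ and integrating gives
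$$d_k(T)-R_k\le-\int_0^T\big(\langle r,u_k\rangle+\theta(\nu_k)\big)\,dt+o(1).$$
By lower semicontinuity and (I), the upper limit of the right side is at most $-2$. This is again a contradiction.

(III) By (4.2), $\dot d\le\Lambda:=\|r\|+|\langle q,\hat x\rangle|$ whenever $d\ge1$. Together with (II), induction on $j$ gives
$$d(jT)\le\max\{d(0)-j,\ R_0+\Lambda T\}.$$
For $jT\le t\le(j+1)T$ we have $d(t)\le\max\{d(jT),1\}+\Lambda T$. This proves (4.1).

For (ii), it remains to consider a free rotation, with $\eta$ as in (2.2). The cone $N_K(x)$ is unchanged when $x$ is translated along $L_K$, and it is invariant under addition of $V_K^\perp$. So if $x$ is a trajectory, then $x+\lambda\eta$ is a trajectory for every $\lambda>0$. The two remain at distance $\lambda$ forever, and the system is not dissipative. ∎

*Remark 4.2.* The set $K$ itself need not be polyhedral, and trajectories of $\mathrm{PDS}(f,K,p)$ need not be unique. Polyhedrality of $K^\infty$ enters only through Lemma 2.4. The theorem therefore also holds for every closed convex $K$ when $M$ is positive semidefinite, since the zeros of $\langle Mu,u\rangle$ then form a subspace.

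*Example 4.1.* Let $K=\mathbb R^3_+$, $e=(1,1,1)^\top$, $p=-e$, and $f(x)=Mx$ with
$$M=\begin{pmatrix}0&2&-1\\-1&0&2\\2&-1&0\end{pmatrix}.$$
Then $\langle Mx,x\rangle=x_1x_2+x_2x_3+x_3x_1$. So $M$ is copositive, but neither strictly copositive nor monotone. On $K$ the form vanishes only on the axes, and each column of $M$ has a negative entry. Hence $\mathcal S=\{0\}$, and Theorem 4.1 applies with $q=\hat x=0$.

The mapping $F$ is not coercive. Indeed, for every $x_0\in K$,
$$\sum_{i=1}^3\langle F(te_i),te_i-x_0\rangle=-3t-(t-3)\langle e,x_0\rangle\to-\infty .$$

## 5. Related results on stability

For complementarity problems, Theorem 4.1 gives an exact stability criterion.

**Theorem 5.1.** *Let $M$ be copositive on a polyhedral cone $C$. The following are equivalent:*

(i) *$\mathrm{SOL}(M,C,0)=\{0\}$, and $M$ has no free rotation on $C$;*

(ii) *$\mathrm{PDS}(M,C,p)$ is dissipative for every $p$;*

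(iii) *there is a $\lambda>0$ such that $\|u(t)\|\le2e^{-\lambda t}\|u(0)\|$ for all trajectories of $\mathrm{PDS}(M,C,0)$.*

*If $C$ is pointed, then (i) reduces to $\mathrm{SOL}(M,C,0)=\{0\}$.*

*Proof.* Theorem 4.1 with $q=\hat x=0$ shows that (i) implies (ii).

Assume (ii), and apply Definition 2.2 with $p=0$, $R>0$, and $R'=2R$. Positive multiples of trajectories are trajectories, so $\|u(T)\|\le\frac12\|u(0)\|$ for every trajectory. Iterating and using (4.3) gives (iii).

Finally, a nonzero solution, or the circle in (2.2), is a trajectory that does not decay. So (iii) implies (i). ∎

There is a local version for nonlinear mappings. For a solution $z$, let
$$\mathcal C(z):=T_K(z)\cap F(z)^\perp$$
be its critical cone. If $K$ is a polyhedron, then for all sufficiently small $v$ and $w$,
$$v\in\mathcal C(z),\ \ w\in\mathcal C(z)^*,\ \ v\perp w\quad\Longrightarrow\quad z+v\in K,\ \ F(z)+w\in-N_K(z+v). \tag{5.1}$$
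This is one half of the reduction lemma [8, section 2E]. To verify it, note that each of the finitely many generators of $T_K(z)$ either lies in $\mathcal C(z)$ or has positive inner product with $F(z)$. So $F(z)+w\in T_K(z)^*$ for small $w$, and this vector is orthogonal to $v$.

**Corollary 5.2.** *Let $K$ be a polyhedron, and let $F$ be continuous on $K$ and differentiable at a solution $z$. Suppose that $M:=F'(z)$ is copositive on $\mathcal C(z)$ and satisfies condition (i) of Theorem 5.1 on that cone. Then $z$ is locally exponentially stable.*

*Proof.* Choose $T$ such that $\|u(t)\|\le\frac14\|u(0)\|$ for $t\ge T$ along all trajectories of $\mathrm{PDS}(M,\mathcal C(z),0)$. Near $z$ we have $\|F(x)-F(z)\|\le\Lambda\|x-z\|$ for some $\Lambda$, and so
$$\frac{d}{dt}\,\tfrac12\|x-z\|^2+\langle F(z),x-z\rangle\le\Lambda\|x-z\|^2. \tag{5.2}$$
The second term is nonnegative. Hence $\|x(t)-z\|\le e^{\Lambda t}\|x(0)-z\|$ on $[0,T+1]$ when $x(0)$ is near $z$. By iteration, it suffices to show that $\|x(T+1)-z\|\le\frac12\|x(0)-z\|$ for all $x(0)$ near $z$.

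Suppose that this fails for trajectories $x_k$ with $0<\varepsilon_k:=\|x_k(0)-z\|\to0$. Put $y_k:=(x_k-z)/\varepsilon_k$. By (5.2),
$$\int_0^1\langle F(z),y_k\rangle\,dt=O(\varepsilon_k).$$
So there are times $t_k\le\sqrt{\varepsilon_k}$ with $\langle F(z),y_k(t_k)\rangle\to0$. Along a subsequence, $y_k(t_k)\to\xi\in\mathcal C(z)$ with $\|\xi\|\le1$.

Let $u$ be the trajectory of $\mathrm{PDS}(M,\mathcal C(z),0)$ starting at $\xi$, with reaction $\nu$. By (2.1) and (5.1), $F(z)+\varepsilon_k\nu\in-N_K(z+\varepsilon_ku)$ for large $k$. Put $w_k:=y_k(t_k+\cdot)-u$. Monotonicity of $N_K$ and differentiability of $F$ at $z$ give
$$\frac{d}{dt}\,\tfrac12\|w_k\|^2\le\|M\|\,\|w_k\|^2+o(1)$$
uniformly on $[0,T+1-t_k]$. So $w_k\to0$ uniformly, and $\limsup_k\|y_k(T+1)\|\le\frac14$. This is a contradiction. ∎

## 6. Affine problems with a Minty solution

If $0\in K$ and $p+q=0$, then $q$-copositivity says that $\langle F(x),x\rangle\ge0$ on $K$. Up to translation, this is the Minty condition: for some $\hat x\in K$,
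$$\varphi(x):=\langle F(x),x-\hat x\rangle\ge0\qquad\text{for all }x\in K. \tag{6.1}$$
It is a common substitute for monotonicity. It keeps trajectories bounded but does not make them converge; see [13] for additional sufficient conditions in discrete time. For affine problems on polyhedra, Theorem 3.1 gives an exact criterion.

**Theorem 6.1.** *Let $K$ be a polyhedron, and let $F(x)=Mx+p$ satisfy (6.1). Put $X:=\mathrm{SOL}(M,K,p)$.*

(i) *For every trajectory there is a constant $c$ such that, for each $T>0$,*
$$\operatorname{dist}\Big(\frac1T\int_t^{t+T}x(s)\,ds,\ X\Big)<\frac cT$$
*for all $t$ outside a set of asymptotic density zero.*

(ii) *Every trajectory converges to a point of $X$ if and only if there is no $z\in X$ such that $M$ has a free rotation on $\mathcal C(z)$.*

*Proof.* Fix a trajectory $x$. Since $\frac{d}{dt}\frac12\|x-\hat x\|^2\le-\varphi(x)$, it is bounded and
$$\int_0^\infty\varphi(x(t))\,dt<\infty. \tag{6.2}$$
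Let $\mu$ be any limit point of its occupation measures. The support of $\mu$ consists of cluster points of $x$ at which $\varphi=0$. By Lemma 2.4 and Theorem 3.1, $\mu$-almost every trajectory $y$ has the form (3.1), with center $z\in X$ and reaction $n(t)\in T_K(z)^*$.

For $v\in\mathcal C(z)$, the function $\langle n(t),v\rangle$ is nonnegative with mean zero. So $n(t)\perp\mathcal C(z)$ by (F2). Also by (F2), $y(t)-z$ lies in the lineality space of $T_K(z)$, which equals that of $\mathcal C(z)$. Comparing coefficients, we find that
$$\text{each triple }(a_j,b_j,\omega_j)\text{ defines a free rotation on }\mathcal C(z). \tag{6.3}$$

We prove (i). By (6.3), $i\omega_j$ is an eigenvalue of the compression of $M$ to one of finitely many subspaces. So $\omega_j\ge\omega_0>0$, where $\omega_0$ depends only on $M$ and $K$. Let $\delta$ be the diameter of the range of $x$. Then $\|y(0)-z\|\le\delta$, and the average of $y$ over $[0,T]$ is within $2\delta/(\omega_0T)$ of $z$.

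Take $c:=1+2\delta/\omega_0$. The initial points whose average over $[0,T]$ has distance at least $c/T$ from $X$ form a closed set, which is null for every limit measure $\mu$. By the portmanteau theorem, $x$ visits this set with density zero.

We prove (ii). If $M$ has a free rotation on some $\mathcal C(z)$, then by (5.1), $z+\varepsilon\eta$ is a nonconstant periodic trajectory for small $\varepsilon>0$.

Suppose that there is no such rotation. Then (6.3) forces $l=0$, so $x$ has a cluster point $z\in X$ with $\varphi(z)=0$. Write
$$\varphi(z+v)=\ell(v)+\langle Mv,v\rangle$$
with $\ell$ linear. By (6.1), $\ell\ge0$ on $T_K(z)$, and $\langle Mv,v\rangle\ge0$ on $T_K(z)\cap\ker\ell$.

Split the generators of $T_K(z)$ according to whether $\ell$ vanishes on them. This writes every $v\in T_K(z)$ as $v_0+v_1$, with $v_0\in T_K(z)\cap\ker\ell$ and $\|v_1\|\le\kappa\ell(v)$ for a constant $\kappa$. In particular, $\|v_0\|=O(\|v\|)$. For small $v\in T_K(z)$,
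$$\langle Mv,v\rangle\ge\langle Mv,v\rangle-\langle Mv_0,v_0\rangle\ge-\|M\|\,\|v_1\|\,(\|v\|+\|v_0\|)\ge-\tfrac12\ell(v).$$
Thus $-\langle Mv,v\rangle\le\varphi(z+v)$. Since $z$ solves the VI, whenever $x(t)$ is near $z$ we have
$$\frac{d}{dt}\,\tfrac12\|x-z\|^2\le-\langle M(x-z),x-z\rangle\le\varphi(x).$$
The point $z$ is a cluster point of $x$, and the tails of the integral (6.2) tend to zero. So $x$ eventually stays in every neighborhood of $z$. ∎

## 7. Limits of the main result

In both examples below, $K$ is a pointed cone, $f$ is copositive, and $\mathcal S=\{0\}$. Thus (a), (b), and (c) hold for every $p$, with $q=\hat x=0$. We identify $\mathbb R^2$ with $\mathbb C$.

*Example 7.1 (a nonpolyhedral cone).* Let $K=\{(\zeta,w)\in\mathbb C\times\mathbb R:|\zeta|\le w\}$, which is self-dual, and let
$$f(\zeta,w)=(-(1+i)\zeta,\ w).$$
This mapping is linear, and $\langle f(x),x\rangle=w^2-|\zeta|^2\ge0$ on $K$. A point of $\mathcal S$ satisfies $|\zeta|=w$ and $\sqrt2|\zeta|\le w$, so $\mathcal S=\{0\}$.

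For $p=(0,-2)$, the curve $x(t)=(1+t)(e^{it},1)$ has reaction $t(-e^{it},1)$. This vector lies in $K^*$ and is orthogonal to $x(t)$. Hence $x$ is an unbounded trajectory.

*Example 7.2 (a quadratic mapping on $\mathbb R^4_+$).* Let $\Delta\subset\mathbb C\times\mathbb R$ be the cone generated by the orthonormal vectors
$$\big(\sqrt{2/3}\,e^{2\pi ij/3},\ 1/\sqrt3\big),\qquad j=0,1,2.$$
It is self-dual, contains $\{\sqrt2|\zeta|\le w\}$, and meets $\{w=0\}$ only at the origin. The cone $K:=\Delta\times\mathbb R_+$ is isometric to $\mathbb R^4_+$. Let
$$f(\zeta,w,s)=\big(-(s+iw)\zeta,\ \ sw/4,\ \ |\zeta|^2-w^2/4+s^2\big).$$
Then $\langle f(x),x\rangle=s^3\ge0$ on $K$.

If $x\in\mathcal S$, then $s=0$ and $(-iw\zeta,0)\in\Delta$. So $w\zeta=0$, and since $(\zeta,w)\in\Delta$, we get $\zeta=0$. The last component of $f(x)$ is then $-w^2/4$, which forces $w=0$. Hence $\mathcal S=\{0\}$.

For $p=(0,-5/2,0)$, the curve
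$$x(t)=\big(te^{it^2},\ 2t,\ 1/t\big),\qquad t\ge1,$$
lies in $K$ and satisfies $\dot x=-f(x)-p$. So a tensor complementarity problem with a copositive $R_0$-tensor of order three can have an unbounded trajectory.

*Remark 7.1.* Let $f$ and $K$ be as in Example 7.2, and let $\gamma>0$. The mapping $\|x\|^{\gamma-2}f(x)$, extended by zero at the origin, is copositive and homogeneous of degree $\gamma$, and it has $\mathcal S=\{0\}$. For $p=0$ and every $\rho>0$, the circle $\{|\zeta|=\rho,\ w=2\rho,\ s=0\}$ is a periodic orbit. So dissipativity can fail in every degree. In particular, linearity of the leading term in Theorem 4.1 cannot be weakened to homogeneity of degree one.

## 8. Conclusions

For linear leading terms and polyhedral recession cones, the conditions of Ma, Zheng, and Huang make the projected dynamics dissipative whenever there is no free rotation. For affine mappings, the absence of a free rotation is also necessary. The implication fails on the second-order cone and for quadratic mappings on an orthant. The underlying rigidity theorem also gives exact criteria for the stability of copositive linear systems on polyhedral cones, and for convergence in affine problems on polyhedra with a Minty solution.

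Two questions remain. We do not know which nonpolyhedral cones satisfy Theorem 5.1. We also do not know whether, in the setting of Theorem 6.1, the full averages $T^{-1}\int_0^Tx(t)\,dt$ always converge, as they do for monotone mappings [1].
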